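# Linear complementarity problems with bounded principal minors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we show that the linear complementarity problem (LCP) with an integral sufficient matrix of order $n$, whose principal minors are at most $\Delta$, can be solved in $n^{O(1+\log\Delta)}$ arithmetic operations. The bound does not depend on the other minors or on the right-hand side, and the algorithm is strongly polynomial for each fixed $\Delta$. When $\Delta=1$, either row or column sufficiency is enough. For such matrices, the integral solutions guaranteed by principal unimodularity can therefore be found in strongly polynomial time. The main idea is that the principal minors of an irreducible integral sufficient matrix control its almost principal minors, and hence its handicap. We give a family of matrices on which our bound on the handicap is tight up to a constant factor in the exponent, even after rescaling. We also show that the LCP is NP-complete for symmetric totally unimodular matrices.

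## 1 Introduction

For $M\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$, the *linear complementarity problem* $\mathrm{LCP}(M,q)$ asks for a vector $z$ with

$$Mz+q\ge 0,\qquad z\ge 0,\qquad z^\top(Mz+q)=0. \tag{1}$$

It includes linear and convex quadratic programming, and deciding its solvability is NP-complete [3]. We refer to Cottle, Pang and Stone [4] for background.

In linear programming, small subdeterminants have two consequences. Total unimodularity gives integral solutions [11], and bounded subdeterminants give a strongly polynomial algorithm [16]. The first consequence has a well-developed counterpart for the LCP. An integral square matrix is *principally unimodular* if its principal minors lie in $\{0,\pm1\}$ [1]. Chandrasekaran, Kabadi and Sridhar [2] and Cunningham and Geelen [6] proved that this holds exactly when every basic solution is integral for every integral $q$. If $M$ is also column sufficient or rank-symmetric, then every solvable instance with integral $q$ has an integral solution. Sumita, Kakimura and Makino [15] defined total dual integrality of the LCP. They showed that an integral sufficient or rank-symmetric matrix is principally unimodular if and only if $\mathrm{LCP}(M,q)$ is totally dual integral for all integral $q$.

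In this paper, we look for the counterpart of the second consequence. The results above do not give a polynomial algorithm, and whether sufficient LCPs can be solved in polynomial time is open. The interior point method of Kojima, Megiddo, Noma and Yoshise [12] is polynomial in the input length and the *handicap* of $M$. E.-Nagy and Végh [8] replaced the handicap by its optimal value under diagonal rescaling, and proved that it is at most exponential in the input length. Ma, Végh and Vladu [13] reduced the dependence on the handicap to its square root.

The difficulty is that the handicap depends on non-principal minors, about which principal unimodularity makes no statement. For example, the triangular matrix in [7] has entries $0,\pm1$ and all principal minors equal to one, but its handicap is exponential. Triangular matrices with positive diagonal can be rescaled to be positive semi-definite [8]. This fails for principally unimodular sufficient matrices in general (Section 7), and to our knowledge no polynomial algorithm was known for them.

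Our main result is that $\mathrm{LCP}(M,q)$ can be solved in $n^{O(1+\log\Delta)}$ arithmetic operations whenever $M$ is integral and sufficient with principal minors at most $\Delta$ (Theorem 5.1). The algorithm is strongly polynomial for fixed $\Delta$, quasi-polynomial for $\Delta=n^{O(1)}$, and subexponential for $\Delta=2^{o(n)}$. For principally unimodular matrices, it needs only row or column sufficiency. In particular, it finds the integral solutions of [2] for column sufficient matrices, and those of [15] for sufficient matrices, in strongly polynomial time.

The new ingredient is a structure theorem. If an integral row or column sufficient matrix is irreducible, then its almost principal minors are at most $n^{O(1+\log\Delta)}$ in absolute value (Theorem 4.1). In the principally unimodular case they are at most 2, and the matrix is automatically sufficient with handicap at most $n^2$ (Theorem 4.2). The algorithm then follows by combining a block decomposition with the algorithm of [8] and the rounding procedure of Frank and Tardos [9].

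Our proof starts from a shortest cycle, as does the familiar proof that a matrix with all principal minors equal to one can be permuted to triangular form. Rump's bounds on cycle products [14], which are used in [13], are also related, but they allow a product to grow exponentially with the length of the cycle. We obtain growth that is exponential only in $\log\Delta$.

We do not obtain a bound polynomial in both $n$ and $\Delta$. We show that no such bound holds for the handicap, even after optimal rescaling (Theorem 6.1). We also show that principal unimodularity does not make the LCP tractable for rank-symmetric matrices, the other class treated in [15], unless P = NP (Theorem 6.3).

Section 2 fixes notation and recalls known results. Section 3 analyzes column sufficient Hessenberg matrices. Section 4 proves the structure theorem, and Section 5 presents the algorithm. Section 6 gives the lower bound and the hardness results. Section 7 separates the matrix classes involved.

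## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, and let $[a,b]$ be the set of integers from $a$ to $b$. We write $A_{ST}$ for the submatrix with rows $S$ and columns $T$, and $S+i$ for $S\cup\{i\}$. The empty matrix has determinant one. The entrywise product of vectors is $x\circ y$, and $e_i$ is the $i$th unit vector.

An *almost principal minor* of $M$ is a number $\det M_{U+i,\,U+j}$, where $i\neq j$ and $i,j\notin U$. The digraph of $M$ has an arc $(i,j)$ whenever $i\ne j$ and $M_{ij}\neq0$. We call $M$ *irreducible* if this digraph is strongly connected.

### 2.1 Sufficient matrices and principal pivots

A matrix $M$ is *column sufficient* if $x\circ Mx\le0$ implies $x\circ Mx=0$. It is *row sufficient* if $M^\top$ is column sufficient, and *sufficient* if it has both properties. Each property passes to principal submatrices and is preserved by diagonal similarity. Each implies that all principal minors are nonnegative. If $M$ is row sufficient and the inequalities in (1) are feasible, then $\mathrm{LCP}(M,q)$ has a solution [4, 5].

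Suppose that $M_{BB}$ is nonsingular. The *principal pivot transform* $M*B$ is the matrix of the system obtained from $w=Mz$ by exchanging the roles of $z_i$ and $w_i$ for all $i\in B$.

**Lemma 2.1.** *Let $M$ be integral, $m=\det M_{BB}\neq0$, and $N=M*B$.*

(a) *$\det N_{SS}=\det M_{TT}/m$, where $T$ is the symmetric difference of $B$ and $S$.*

(b) *Every minor of $N$ is an integral multiple of $1/m$.*

(c) *If $M$ is irreducible, then so is $N$.*

(d) *If $M$ is column (row) sufficient, then so is $N$.*

*Proof.* Statements (a) and (d) are standard [4]. Up to the order of the columns, $[-N\ \ I]$ equals $C^{-1}[-M\ \ I]$ for a matrix $C$ with $\det C=\pm m$. This gives (b). For (c), let $\overline S=[n]\setminus S$. The space $\{(z_S,w_S)\mid w=Mz\}$ has dimension $|S|+\operatorname{rank}M_{S\overline S}$, and pivoting only permutes its coordinates. Hence $N_{S\overline S}=O$ if and only if $M_{S\overline S}=O$. □

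**Lemma 2.2** ([17]; see [15, Lemma 5.2])**.** *If $A$ is column sufficient and the columns indexed by $R$ form a basis of its column space, then $A_{RR}$ is nonsingular.*

A solution $z$ is *basic with respect to $B$* if $M_{BB}$ is nonsingular, $z_B=-M_{BB}^{-1}q_B$, and $z_i=0$ for $i\notin B$. Let $C_M(B)$ be the matrix whose $i$th column is $-Me_i$ for $i\in B$ and $e_i$ otherwise. Such a solution exists exactly when $C_M(B)$ is nonsingular and $C_M(B)^{-1}q\ge0$.

The next lemma is the algorithmic form of [15, Lemma 5.3].

**Lemma 2.3.** *Let $M$ and $q$ be rational, with $M$ column sufficient. From any rational solution to $\mathrm{LCP}(M,q)$, a basic solution and its set $B$ can be computed in polynomial time.*

*Proof.* The constraints of (1) that are tight at the given solution define a face of the feasible region, and every point of this face is a solution. Compute a vertex $z$ of the face. Put $S=\{i\mid z_i>0\}$ and $T=\{i\mid (Mz+q)_i=0\}$. Then $S\subseteq T$, and $M_{TS}$ has independent columns. Extend $S$ to a column basis $B$ of $M_{TT}$, and apply Lemma 2.2. □

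### 2.2 The handicap and known algorithms

For a vector $x$, let $\sigma^+(x)$ be the sum of the positive entries of $x\circ Mx$, and let $-\sigma^-(x)$ be the sum of its negative entries. The *handicap* $\kappa(M)$ is the infimum of all $\kappa\ge0$ such that

$$\sigma^-(x)\le(1+4\kappa)\,\sigma^+(x)\qquad\text{for all }x.$$

A matrix is sufficient if and only if its handicap is finite [10, 18]. The *optimized handicap* $\kappa^*(M)$ is the infimum of $\kappa(RM)$ over positive diagonal matrices $R$. Rescaling the columns as well does not lower it [8].

**Theorem 2.4** ([8, Theorem 1.5]; see also [12])**.** *There is an algorithm that, given a rational sufficient matrix $M$ and a rational vector $q$, solves $\mathrm{LCP}(M,q)$ or reports that it has no solution. Its running time is polynomial in the input length and $\kappa^*(M)$.*

We count additions, subtractions, multiplications, divisions and comparisons as arithmetic operations. An algorithm is *strongly polynomial* if it uses a number of such operations polynomial in $n$, on numbers whose length is polynomial in the input length.

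**Theorem 2.5** ([9])**.** *Given $q\in\mathbb{Q}^n$ and a positive integer $K$, one can compute $\tilde q\in\mathbb{Z}^n$ such that $\|\tilde q\|_\infty\le 2^{4n^3}K^{n(n+2)}$ and*

$$\operatorname{sign}(b^\top\tilde q)=\operatorname{sign}(b^\top q)\qquad\text{for all } b\in\mathbb{Z}^n\text{ with }\|b\|_1<K.$$

*The number of arithmetic operations is polynomial in $n$ and $\log K$, and all numbers have polynomial length.*

Throughout the paper, $\Delta$ is a positive integer, and

$$\gamma=1+2\log_2\Delta,\qquad \Gamma(n,\Delta)=\Delta^2\Big(1+\frac{n+1}{\gamma}\Big)^{2\gamma}.$$

The function $\Gamma$ is increasing in both arguments, and $\Gamma(n,\Delta)=n^{O(1+\log\Delta)}$ for $n\ge2$.

## 3 Column sufficient Hessenberg matrices

We call a matrix $H$ of order $k$ a *normalized Hessenberg matrix* if $H_{a,a+1}=-1$ for $1\le a<k$, and $H_{ab}=0$ for $b>a+1$. In this section, we bound the corner entry $H_{k1}$ in terms of the principal minors.

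**Theorem 3.1.** *Let $H$ be a column sufficient normalized Hessenberg matrix of order $k$, and let $m\le\Delta$ be a positive integer. Suppose that all principal minors of $H$ lie in $\{0,1/m,\dots,\Delta/m\}$. Then $|H_{k1}|\le\Gamma(k,\Delta)/m^2$. If $\Delta=1$, then $|H_{k1}|\le2$.*

For $0\le a\le b\le k$, let $d(a,b)$ be the principal minor of $H$ on the interval $[a+1,b]$. Thus $d(a,a)=1$. We set $d(a,b)=0$ for $b<a$. Let $D=(d(a,b))$, a unit upper triangular matrix indexed by $[0,k]$.

If no two intervals of a disjoint family are adjacent, then the principal submatrix on their union is block triangular. Its determinant is therefore the product of the minors on the intervals. We call this the *product rule*.

Expanding $d(a,r)$ along the last row gives

$$d(a,r)=\sum_{t=a+1}^{r}H_{rt}\,d(a,t-1)\qquad(0\le a<r\le k). \tag{2}$$

Equivalently,

$$(D^{-1})_{ar}=-H_{r,a+1}\qquad(0\le a<r\le k). \tag{3}$$

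In particular, $H_{k1}=-(D^{-1})_{0k}$. For $0\le a<k$, define $x^a\in\mathbb{R}^k$ by $x^a_t=d(a,t-1)$. By (2),

$$(Hx^a)_r=0\quad(a<r<k),\qquad (Hx^a)_k=d(a,k). \tag{4}$$

### 3.1 Singular intervals

Column sufficiency forces a zero of $D$ to determine the rest of its row, up to a scalar.

**Lemma 3.2.** *Let $H$ be column sufficient. If $d(a,b)=0$ with $a<b<k$, then*

$$d(a,r)=d(a,b+1)\,d(b+1,r)\qquad\text{for all } r>b.$$

*Proof.* Let $S=[a+1,b]$, and let $x$ agree with $x^a$ on $S$ and vanish elsewhere. By (2) and $d(a,b)=0$, we have $(Hx)_S=0$.

Fix $r\ge b+2$, and put $y=\lambda x+e_r$. Column $r$ of $H$ vanishes on $S$. Hence $y\circ Hy$ is zero except at $r$, where it equals $\lambda(Hx)_r+H_{rr}$. By column sufficiency, this is nonnegative for every real $\lambda$. Thus $(Hx)_r=0$.

It follows that in (2) the terms with $t\le b$ sum to zero. The term with $t=b+1$ is also zero. Therefore

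$$d(a,r)=\sum_{t=b+2}^{r}H_{rt}\,d(a,t-1)\qquad(r\ge b+2).$$

The sequence $d(b+1,\cdot)$ satisfies the same recurrence and has value one at $b+1$. The claim follows by induction on $r$. □

**Lemma 3.3.** *Let $H$ be column sufficient with all principal minors in $\{0,1\}$. Then every entry of $D^{-1}$ has absolute value at most 2.*

*Proof.* For $a\in[0,k]$, let $f(a)$ be the least $b\in[a+1,k]$ with $d(a,b)=0$. If there is none, let $f(a)=k+1$. Define a matrix $E$ by $E_{a,f(a)+1}=d(a,f(a)+1)$ whenever $f(a)<k$, with all other entries zero. Its entries lie in $\{0,1\}$. By Lemma 3.2, row $a$ of

$$J=(I-E)D$$

is the characteristic vector of $[a,f(a)-1]$.

Consider the tree on $[0,k+1]$, rooted at $k+1$, in which $f(a)$ is the parent of $a$. We index the edge $\{a,f(a)\}$ by $a$. Let $\rho_a$ be the characteristic vector of $[a,k]$, with $\rho_{k+1}=0$. Row $a$ of $J$ is $\rho_a-\rho_{f(a)}$, and $e_p=\rho_p-\rho_{p+1}$. Hence row $p$ of $J^{-1}$ is the signed incidence vector $y$ of the tree path from $p$ to $p+1$. Here ascending edges have sign $+1$ and descending edges have sign $-1$.

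Since $D^{-1}=J^{-1}(I-E)$, we obtain

$$(D^{-1})_{pt}=y_t-\sum_{a:\,f(a)=t-1}y_aE_{at}.$$

At most two edges of the path have upper end $t-1$. If there are two, they have opposite signs. So the sum has absolute value at most one, as does $y_t$. □

The following lemma will turn one-sided sufficiency into two-sided sufficiency.

**Lemma 3.4.** *Let $H$ be column sufficient with all principal minors in $\{0,1\}$. If $k\ge3$ and $H_{kk}=0$, then $H_{k1}=0$.*

*Proof.* We first show that $d(a,k)=d(a,k-2)$ for all $a\le k-2$. If $d(a,k-2)=0$, then Lemma 3.2 gives $d(a,k)=d(a,k-1)H_{kk}=0$.

Suppose that $d(a,k-2)=1$ and $d(a,k)=0$, and let $S=[a+1,k]$. The superdiagonal shows that $\operatorname{rank}H_{SS}\ge|S|-1$. By (4), the kernel of $H_{SS}$ contains $x^a_S$, whose entry at $k-1$ is one. Thus the columns in $S\setminus\{k-1\}$ form a basis of the column space. By Lemma 2.2, the principal minor on $S\setminus\{k-1\}$ is nonzero. But this minor is $d(a,k-2)H_{kk}=0$, a contradiction.

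Since also $d(k-1,k)=0$, we have $De_k=De_{k-2}+e_k$. Hence $D^{-1}e_k=e_k-e_{k-2}$. Its entry at index $0$ vanishes because $k\ge3$, and (3) gives $H_{k1}=0$. □

### 3.2 Proof of Theorem 3.1

We call an interval *exceptional* if its principal minor is neither 0 nor 1.

**Lemma 3.5.** *Under the assumptions of Theorem 3.1, there are at most $2\log_2\Delta$ pairwise disjoint exceptional intervals.*

*Proof.* List a disjoint family from left to right. The odd-numbered intervals are pairwise non-adjacent, and so are the even-numbered ones. It suffices to show that a non-adjacent family has at most $\log_2\Delta$ members.

Let $\mu_1,\dots,\mu_s$ be the minors of such a family. By the product rule, every subproduct lies in $\{1/m,\dots,\Delta/m\}$. For each prime, consider the product of those $\mu_l$ whose reduced denominator is divisible by that prime. This shows that the product of all the reduced denominators divides $m$. So at most $\log_2m$ of the $\mu_l$ are non-integral.

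The remaining ones are integers greater than one, and their product is at most $\Delta/m$. Therefore $s\le\log_2m+\log_2(\Delta/m)=\log_2\Delta$. □

*Proof of Theorem 3.1.* The case $\Delta=1$ follows from Lemma 3.3 and (3).

For a family of intervals, the minimum number of points meeting all members equals the maximum number of disjoint members. By Lemma 3.5, there are points $t_1<\dots<t_g$ in $[k]$ that meet every exceptional interval, with $g+1\le\gamma$. Put $t_0=0$ and $t_{g+1}=k+1$. Partition $[0,k]$ into the groups $G_l=[t_l,t_{l+1}-1]$ for $l=0,\dots,g$.

Write $D=D_0+D_1$, where $D_0$ consists of the diagonal blocks of this partition. The block on $G_l$ is the matrix $D$ associated with the principal submatrix of $H$ on $[t_l+1,t_{l+1}-1]$. This submatrix contains no exceptional interval, so all its principal minors are 0 or 1. By Lemma 3.3, the entries of $D_0^{-1}$ are at most 2 in absolute value.

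The matrix $D_0^{-1}D_1$ is nilpotent, and hence $D^{-1}=\sum_{j\ge0}(-D_0^{-1}D_1)^jD_0^{-1}$. The $(0,k)$ entry is thus a sum of terms

$$\pm\prod_{l=0}^{j}(D_0^{-1})_{a_lb_l}\prod_{l=1}^{j}d(b_{l-1},a_l).$$

The sum ranges over sequences $0=a_0\le b_0<a_1\le b_1<\dots<a_j\le b_j=k$ in which $a_l$ and $b_l$ lie in a common group, and different pairs lie in different groups.

The intervals $[b_{l-1}+1,a_l]$ are nonempty and disjoint. Applying the product rule to the odd-numbered and the even-numbered ones, we see that the second product is at most $(\Delta/m)^2$. Each group $G$ contributes either no pair, or one of $|G|(|G|+1)/2$ pairs together with a factor of absolute value at most 2. Consequently,

$$|H_{k1}|\le\frac{\Delta^2}{m^2}\prod_{l=0}^{g}(1+|G_l|)^2\le\frac{\Delta^2}{m^2}\Big(1+\frac{k+1}{g+1}\Big)^{2(g+1)}\le\frac{\Gamma(k,\Delta)}{m^2}.$$

The second inequality is the inequality of arithmetic and geometric means. The last holds because $(1+c/u)^u$ increases with $u>0$ for $c>0$. □

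## 4 Irreducible matrices with bounded principal minors

The following two theorems are the main results of this section.

**Theorem 4.1.** *Let $M$ be an irreducible integral matrix of order $n$ that is row or column sufficient, with all principal minors at most $\Delta$. Then every almost principal minor of $M$ has absolute value at most $\Gamma(n,\Delta)$. If $\Delta=1$, the absolute value is at most 2.*

**Theorem 4.2.** *Let $M$ be an irreducible integral matrix of order $n$.*

(a) *If $M$ is sufficient with all principal minors at most $\Delta$, then $\kappa(M)\le n^2\,\Gamma(n,\Delta)^2$.*

(b) *If $M$ is principally unimodular and row or column sufficient, then $M$ is sufficient and $\kappa(M)\le n^2$.*

### 4.1 Proof of Theorem 4.1

We first move an almost principal minor into an entry of a pivot transform, and then into the corner of a Hessenberg matrix.

**Lemma 4.3.** *Let $M$ be column sufficient, and let $c=\det M_{U+i,\,U+j}\ne0$ be an almost principal minor. For some $B\in\{U+j,\ U+i+j\}$, the matrix $M_{BB}$ is nonsingular and*

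$$|c|=\det M_{BB}\cdot|(M*B)_{ij}|.$$

*Proof.* Let $A$ be the principal submatrix on $U+i+j$. If $A$ is singular, then $c\neq0$ implies that the columns in $U+j$ form a basis of its column space. Lemma 2.2 then shows that the principal submatrix on $U+j$ is nonsingular. So one of the two choices of $B$ is nonsingular, and in either case the formula is Cramer's rule. □

**Lemma 4.4.** *Let $M$ be irreducible, integral and column sufficient, with all principal minors at most $\Delta$. Let $m=\det M_{BB}\neq0$ and $N=M*B$, and suppose that $N_{ij}\ne0$ with $i\neq j$. Then there is a column sufficient normalized Hessenberg matrix $H$, of some order $k\in[2,n]$, such that*

(a) *all principal minors of $H$ lie in $\{0,1/m,\dots,\Delta/m\}$,*

(b) *$|H_{k1}|\ge|N_{ij}|/m$, and*

(c) *$H_{kk}=N_{ii}$, and $k\ge3$ if $N_{ji}=0$.*

*Proof.* By Lemma 2.1, $N$ is irreducible and column sufficient. Take a shortest path $j=v_1,\dots,v_k=i$ in its digraph. Let $H'$ be the principal submatrix of $N$ on these indices, in this order. Its superdiagonal entries are nonzero. Its entries above the superdiagonal are zero, since the path is shortest.

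The product $\pi$ of the superdiagonal entries is the minor of $H'$ with rows $[1,k-1]$ and columns $[2,k]$. Hence $|\pi|\ge1/m$ by Lemma 2.1 (b).

A diagonal similarity turns $H'$ into a normalized Hessenberg matrix $H$. It preserves principal minors, column sufficiency, and the absolute value of the product along the cycle $1,2,\dots,k,1$. Thus $|H_{k1}|=|\pi N_{ij}|$, which gives (b). Statement (a) follows from Lemma 2.1 (a), and (c) is clear. □

*Proof of Theorem 4.1.* By transposing if necessary, we may assume that $M$ is column sufficient. Let $c$ be a nonzero almost principal minor. Lemmas 4.3 and 4.4 give $|c|=m|N_{ij}|\le m^2|H_{k1}|$. Now apply Theorem 3.1. □

### 4.2 Proof of Theorem 4.2

We consider the following condition on $M$.

> (T) For every principal pivot transform $N$ of $M$ and all $i\ne j$, if $N_{ij}\neq0=N_{ji}$, then $N_{ii}N_{jj}>0$.

**Lemma 4.5.** *Condition (T) holds if $M$ is sufficient. It also holds if $M$ is irreducible, principally unimodular and column sufficient.*

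*Proof.* Let $N_{ij}\ne0=N_{ji}$. Suppose that $N_{jj}=0$. For $x=e_i+\lambda e_j$, the only possibly nonzero entry of $x\circ Nx$ is $N_{ii}+\lambda N_{ij}$, which is negative for a suitable $\lambda$. So column sufficiency gives $N_{jj}>0$.

If $M$ is also row sufficient, the same argument for $N^\top$ gives $N_{ii}>0$. In the second case, suppose that $N_{ii}=0$. Then Lemma 4.4 yields a matrix $H$ with $k\ge3$, $H_{kk}=0$ and $H_{k1}\ne0$. This contradicts Lemma 3.4. □

Ma, Végh and Vladu [13] characterized the handicap through the norms of the matrices $(I+PMP)^{-1}$ with $P$ positive diagonal. We use the same matrices, and include a proof of the easy inequality that we need.

**Lemma 4.6.** *Let $M$ be an irreducible integral column sufficient matrix satisfying (T). If its almost principal minors have absolute value at most $\Lambda$, where $\Lambda\ge2$, then $\kappa(M)\le n^2\Lambda^2/4$.*

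*Proof.* The case $n=1$ is trivial, so let $n\ge2$. Write $m(S)=\det M_{SS}$. We first claim that

$$\det M_{U+i,\,U+j}\ne0\ \Longrightarrow\ m(U)\,m(U+i+j)>0\ \text{ or }\ m(U+i)\,m(U+j)>0. \tag{5}$$

Take $B$ as in Lemma 4.3 and let $N=M*B$, so that $N_{ij}\ne0$. By Lemma 2.1 (a), the two products in (5) are, in some order,

$$m(B)^2N_{ii}N_{jj}\qquad\text{and}\qquad m(B)^2(N_{ii}N_{jj}-N_{ij}N_{ji}).$$

Both are nonnegative. If the first is zero, then $N_{ji}\ne0$ by (T), so the second is nonzero. This proves (5).

Let $P=\operatorname{diag}(p)$ with $p>0$, and put $p_S=\prod_{i\in S}p_i$. Then

$$\delta:=\det(I+PMP)=\sum_S m(S)\,p_S^2>0.$$

Let $G=(I+PMP)^{-1}$. A diagonal cofactor of $I+PMP$ is a partial sum of this expansion, so $0\le G_{ii}\le1$. For $i\neq j$, expanding the cofactor gives

$$\delta\,|G_{ij}|\le\sum_{U\subseteq[n]\setminus\{i,j\}}|\det M_{U+i,\,U+j}|\;p_ip_j\,p_U^2 .$$

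We have $2p_ip_j\le1+p_i^2p_j^2$ and $2p_ip_j\le p_i^2+p_j^2$, and every nonzero $m(S)$ is at least one. By (5), the term of $U$ is therefore at most

$$\frac{\Lambda}{2}\sum_{W\subseteq\{i,j\}}m(U\cup W)\,p_{U\cup W}^2.$$

Summing over $U$ gives $|G_{ij}|\le\Lambda/2$. Hence $\|G\|_2\le n\Lambda/2$.

Now let $x$ be a vector such that $x$ and $w=Mx$ have no zero entry. Such vectors are dense, because $M$ has no zero row. Choose $p_i=\sqrt{|x_i/w_i|}$, and put $u=P^{-1}x$ and $v=Pw=PMPu$. Then $|u_i|=|v_i|=\sqrt{|x_iw_i|}$. Thus $u_i+v_i$ equals $2u_i$ when $x_iw_i>0$, and is zero otherwise. Since $u=G(u+v)$,

$$\sigma^+(x)+\sigma^-(x)=\|u\|_2^2\le\|G\|_2^2\,\|u+v\|_2^2\le n^2\Lambda^2\,\sigma^+(x).$$

By continuity, $\sigma^-(x)\le n^2\Lambda^2\sigma^+(x)$ holds for all $x$. □

*Proof of Theorem 4.2.* Statement (a) follows from Theorem 4.1 and Lemmas 4.5 and 4.6. If $M$ is column sufficient, the same results with $\Lambda=2$ give the bound in (b), and finite handicap implies sufficiency. If $M$ is row sufficient, this argument applied to $M^\top$ shows that $M$ is sufficient, and we are back in the previous case. □

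## 5 A strongly polynomial algorithm

We now remove the assumption of irreducibility and prove our main result.

**Theorem 5.1.** *Let $M$ be an integral matrix of order $n$ with all principal minors at most $\Delta$, and let $q\in\mathbb{Q}^n$. Suppose that*

(a) *$M$ is sufficient, or*

(b) *$\Delta=1$ and $M$ is row or column sufficient.*

*Then we can find a basic solution to $\mathrm{LCP}(M,q)$, or decide that $\mathrm{LCP}(M,q)$ has no solution, in $(n\,\Gamma(n,\Delta))^{O(1)}$ arithmetic operations. The algorithm need not know $\Delta$, and it is strongly polynomial for each fixed $\Delta$.*

When $\Delta=1$ and $q$ is integral, every basic solution is integral. Together with [15, Theorem 5.5], this gives the following corollary.

**Corollary 5.2.** *Let $M$ be principally unimodular and row or column sufficient, and let $q$ be integral. If $\mathrm{LCP}(M,q)$ has a solution, then it has an integral solution, and one can be found in strongly polynomial time. This applies in particular to every integral sufficient matrix whose LCP is totally dual integral for all integral right-hand sides.*

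A diagonal block may have many solutions. The next lemma shows that the choice among them is harmless.

**Lemma 5.3.** *Let*

$$M=\begin{bmatrix}A&O\\ C&F\end{bmatrix},\qquad q=\begin{bmatrix}q'\\ q''\end{bmatrix},$$

*where $A$ and $F$ are square and $M$ is row or column sufficient. Suppose that $\mathrm{LCP}(M,q)$ has a solution. Then $\mathrm{LCP}(A,q')$ has a solution, and $\mathrm{LCP}(F,q''+Cz')$ has a solution for every solution $z'$ of $\mathrm{LCP}(A,q')$.*

*Proof.* Let $(y',y'')$ solve $\mathrm{LCP}(M,q)$. Then $y'$ solves $\mathrm{LCP}(A,q')$. Let $z'$ be any solution to that problem.

Assume first that $M$ is column sufficient. We claim that

$$v\circ Av\le0\ \Longrightarrow\ Cv=0. \tag{6}$$

Otherwise, take $j$ with $(Cv)_j\neq0$, and put $x=(v,\varepsilon e_j)$. The first block of $x\circ Mx$ is $v\circ Av\le0$. The second block has the single possibly nonzero entry $\varepsilon(Cv)_j+\varepsilon^2F_{jj}$. This is negative for a small $\varepsilon$ of suitable sign, a contradiction.

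Complementarity of $z'$ and $y'$ gives $v\circ Av\le0$ for $v=z'-y'$. By (6), we have $Cz'=Cy'$. Hence $y''$ solves $\mathrm{LCP}(F,q''+Cz')$.

Assume next that $M$ is row sufficient. Then so is $F$, and it suffices to show that the inequalities of $\mathrm{LCP}(F,q''+Cz')$ are feasible. If they are not, Farkas' lemma gives $u\ge0$ with $F^\top u\le0$ and $u^\top(q''+Cz')<0$. Now $u\circ F^\top u\le0$. Applying (6) to $M^\top$ with the two blocks exchanged, we get $C^\top u=0$. Therefore

$$0\le u^\top(Cy'+Fy''+q'')\le u^\top q''<0,$$

a contradiction. □

*Proof of Theorem 5.1.* Write $\Gamma=\Gamma(n,\Delta)$. Using the strongly connected components of its digraph, permute $M$ to block lower triangular form with irreducible diagonal blocks. We process the blocks in order. Let $A$ be the current block, of order $s$, and let $p$ be its right-hand side after the earlier variables have been substituted.

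1. Put $\mu=\max(1,\max_{i,j}|A_{ij}|)$ and $K=1+s\cdot s!\,\mu^s$. Compute $\tilde p$ from $p$ and $K$ by Theorem 2.5.
2. Solve $\mathrm{LCP}(A,\tilde p)$ by Theorem 2.4. If it has no solution, report that $\mathrm{LCP}(M,q)$ has none, and stop.
3. By Lemma 2.3, find a set $B$ with respect to which $\mathrm{LCP}(A,\tilde p)$ has a basic solution. Compute the basic solution of $\mathrm{LCP}(A,p)$ with respect to $B$, and substitute it into the remaining rows.

The block $A$ is sufficient. This is immediate in case (a), and follows from Theorem 4.2 (b) in case (b). So Steps 2 and 3 apply.

For every $B$, the rows of the adjugate of $C_A(B)$ are integral vectors of $\ell_1$-norm less than $K$. Hence, for nonsingular $C_A(B)$,

$$C_A(B)^{-1}p\ge0\iff C_A(B)^{-1}\tilde p\ge0.$$

A solvable LCP with matrix $A$ has a basic solution, by the argument of Lemma 2.3. Thus $\mathrm{LCP}(A,p)$ is solvable if and only if $\mathrm{LCP}(A,\tilde p)$ is, and Step 3 produces a solution.

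By repeated use of Lemma 5.3, the algorithm stops in Step 2 only if $\mathrm{LCP}(M,q)$ has no solution. Otherwise, the block solutions form a solution to $\mathrm{LCP}(M,q)$. It is basic because $M$ is block triangular.

It remains to bound the running time. The off-diagonal entries of $A$ are almost principal minors, so $\mu\le\Gamma$ by Theorem 4.1. The length of $(A,\tilde p)$ is therefore polynomial in $n$ and $\log\Gamma$. Moreover, $\kappa(A)\le n^2\Gamma^2$ by Theorem 4.2. Hence each block takes $(n\Gamma)^{O(1)}$ operations.

Every vector $p$ is a subvector of $Mz+q$, where $z$ is obtained from a nonsingular principal subsystem of the input. Its length is thus polynomial in the input length. For fixed $\Delta$, the number $\Gamma$ is polynomial in $n$, and the algorithm is strongly polynomial. □

**Remark 5.4.** The proof uses the bound $\Delta$ only for the principal minors of the irreducible diagonal blocks. Theorem 5.1 therefore holds under this weaker assumption.

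## 6 Lower bounds and hardness

In this section, we show that the exponent $\log\Delta$ in Theorems 4.1 and 4.2 is necessary, and that the sufficiency assumptions cannot simply be dropped.

**Theorem 6.1.** *For all integers $g,s\ge2$, there is an irreducible integral matrix $H$ of order $k=2s(g+1)-2$ with all principal minors in $[1,2^g]$ such that*

$$|H_{k1}|=s^{g-1}\qquad\text{and}\qquad 1+4\kappa^*(H)\ge s^{g-1}/4.$$

A matrix with positive principal minors is sufficient. With $\Delta=2^g$, Theorem 4.2 gives $\kappa(H)\le s^{O(g)}$, so the two bounds agree up to a constant factor in the exponent. Theorem 6.1 limits analyses based on the handicap. It is not a lower bound on the complexity of the LCP.

*Proof.* Split the even numbers $0,2,\dots,k$ into consecutive groups $X_0,\dots,X_g$ of size $s$. Let $E_{ab}=1$ if $a\in X_l$ and $b\in X_{l+1}$ for some $l$, and let $E_{ab}=0$ otherwise. Let $V$ be the upper triangular matrix on $[0,k]$ with ones on and above the diagonal. Put $D=V+E$.

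Define an integral normalized Hessenberg matrix $H$ by (3). By (2), its minors on intervals are the entries of $D$. An interval with minor 2 contains the first element of one of $X_1,\dots,X_g$. By the product rule, all principal minors therefore lie in $[1,2^g]$.

The matrix $V^{-1}$ is bidiagonal, and its restriction to the even indices is the identity. Hence

$$(D^{-1})_{0k}=\sum_{j\ge0}(-1)^j\big((V^{-1}E)^jV^{-1}\big)_{0k}=\sum_{j\ge0}(-1)^j(E^j)_{0k}=(-1)^gs^{g-1}.$$

So $\beta=H_{k1}$ has absolute value $s^{g-1}$, and $H$ is irreducible.

Note that $H_{11}=H_{kk}=1$ and $H_{1k}=0$. For $x=e_1-(\beta/2)e_k$, we get

$$x\circ Hx=e_1-(\beta^2/4)\,e_k.$$

Next let $y=x^0+x^1$, with $x^a$ as in (4). We have $y_1=1$ and $(Hy)_1=-1$. Since $g\ge2$, we also have $y_k=(Hy)_k=2$. By (4),

$$y\circ Hy=-e_1+4e_k.$$

Let $R=\operatorname{diag}(r)$ with $r>0$, and let $\kappa=\kappa(RH)$. The two vectors give $(1+4\kappa)r_1\ge r_k\beta^2/4$ and $4(1+4\kappa)r_k\ge r_1$. Multiplying these inequalities yields $(1+4\kappa)^2\ge\beta^2/16$. □

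**Remark 6.2.** Taking $D=V-E$ and $s=2$ instead gives an irreducible matrix with all principal minors in $\{0,1\}$ and an entry of absolute value $2^{g-1}$, which is exponential in its order. Thus, in Theorem 4.1, sufficiency cannot be weakened to nonnegativity of the principal minors.

Part (a) of the next theorem is a form of the known hardness result for matrices with nonnegative principal minors [12, Section 3.4]. Part (b) concerns instances that are totally dual integral and integral by [15, Theorem 5.11].

**Theorem 6.3.** *Deciding whether $\mathrm{LCP}(M,q)$ has a solution, for integral $M$ and $q$, is NP-complete in each of the following cases.*

(a) *All principal minors of $M$ lie in $\{0,1\}$.*

(b) *$M$ is symmetric and totally unimodular.*

*Proof.* Membership in NP is standard. We reduce from the subset sum problem: given positive integers $a_1,\dots,a_t$ and $b$, decide whether some subset of the $a_i$ sums to $b$. We describe each LCP by assigning to every variable its *slack*, that is, its entry of $Mz+q$.

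(a) Give the variable $x_i$ the slack $0$, and give $y_i$ the slack $x_i$. Add variables that occur in no slack, whose own slacks are $\pm(x_i+y_i-a_i)$ and $\pm(\sum_ix_i-b)$. The matrix is strictly lower triangular. A solution exists exactly when some $x$ with $x_i\in\{0,a_i\}$ has sum $b$.

(b) Put $a_0=0$. Use variables $x_0,\dots,x_t$, $y_0,\dots,y_t$ and $u$, with the following slacks:

| variable | slack |
|---|---|
| $x_0$ | $u-y_0-1$ |
| $x_i\ \ (1\le i\le t)$ | $u-y_i$ |
| $y_i\ \ (0\le i\le t)$ | $a_i-x_i$ |
| $u$ | $\sum_{i=0}^tx_i-b$ |

The matrix is $\begin{bmatrix}O&A\\A^\top&O\end{bmatrix}$ with $A=[-I\ \ \mathbf 1]$, so it is symmetric and totally unimodular.

In any solution, $x_0=0$ and $u\ge1$, and hence $\sum_ix_i=b$. If $x_i>0$, then $y_i=u>0$, and so $x_i=a_i$. Thus the subset sum instance is solvable.

Conversely, given a subset with sum $b$, set $u=1$. Set $(x_i,y_i)=(a_i,1)$ on the subset and $(x_i,y_i)=(0,0)$ elsewhere. This is a solution. □

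## 7 Matrix classes

We close with three examples that locate our results among the known matrix classes.

First, an irreducible principally unimodular sufficient matrix need not be positive semi-definite under any rescaling. For $t\ge5$, consider

$$M=\begin{bmatrix}1&\mathbf 1^\top&\mathbf 1^\top\\ 0&I&I\\ -\mathbf 1&-I&O\end{bmatrix}$$

with indices $0,\ 1,\dots,t,\ 1',\dots,t'$. This matrix is irreducible.

In a principal submatrix, pivoting on a pair $\{j,j'\}$ contributes the factor one to the determinant and does not change the other entries. An index $j$ without $j'$ has a unit row. What remains is a principal submatrix on indices from $\{0,1',\dots,t'\}$, whose determinant is 0 or 1. Hence $M$ is principally unimodular.

To check column sufficiency, let $z=(\xi,x,y)$ satisfy $z\circ Mz\le0$. We may assume that $\xi\ge0$. Put $u=x+y$. The entries of $z\circ Mz$ at $j$ and $j'$ sum to

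$$x_j^2+\xi x_j-\xi u_j.$$

If $\xi=0$, then $x=0$, and so $z\circ Mz=0$. If $\xi>0$, the entry at $0$ forces $u_j<0$ for some $j$. The entry at $j$ then gives $x_j\ge0$, and the displayed sum is positive, a contradiction. By Theorem 4.2 (b), $M$ is sufficient.

Suppose that $RM$ is positive semi-definite for a positive diagonal matrix $R$. The zero diagonal entry at $j'$ forces $R_{00}=R_{jj}=R_{j'j'}$, so $R$ is a scalar matrix. But $z=(2,-\mathbf 1,0)$ gives $z^\top Mz=4-t<0$. Thus Corollary 5.2 is not a consequence of rescaling the irreducible blocks to convex quadratic programs.

Next, consider

$$M_1=\begin{bmatrix}1&-1&0\\1&0&-1\\-2&1&1\end{bmatrix},\qquad M_2=\begin{bmatrix}1&-1&0\\0&1&-1\\1&1&0\end{bmatrix}.$$

The matrix $M_1$ is irreducible, positive semi-definite and principally unimodular. It shows that the constant 2 in Theorem 4.1 is attained.

The matrix $M_2$ is irreducible, and its largest principal minor is 2. Let $x\circ M_2x\le0$ with $x_2\ge0$. If $x_2>0$, then $x_1\ge0$ and $x_3>0$, so the third entry is positive. Hence $x_2=0$, which gives $x_1=0$ and $x\circ M_2x=0$. Thus $M_2$ is column sufficient. It violates (T) with $i=3$ and $j=1$, so it is not row sufficient. Theorem 4.2 (b) therefore fails for $\Delta=2$, which is why Theorem 5.1 assumes two-sided sufficiency when $\Delta\ge2$.

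We leave open whether integral sufficient LCPs can be solved in time polynomial in the input length and $\Delta$. By Theorem 6.1, this cannot be achieved by bounding the optimized handicap alone.
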